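# Diverging Moments and the Critical Bandwidth of a Characteristic Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tools for heavy tailed data use the characteristic function only near the origin, although distinct laws can have the same characteristic function on an interval $(-a,a)$. This paper determines how much such an interval says about the tail. Given any monotone bound on the tail of one law, we find the heaviest tail that the other law can have. It is the solution of an obstacle problem for the Poisson kernel, up to an absolute factor, a change $\varepsilon$ in bandwidth and a shift of order $1/\varepsilon$. Consequently, every increasing weight has a critical bandwidth: finiteness of the corresponding moment, up to a shift of its argument, is decided by every wider interval and by no narrower one. For long tails the same threshold governs exact tail asymptotics. It vanishes for every subexponential law, yet takes every value in $[0,\infty]$ among long-tailed laws.

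## 1 Introduction

The size of a tail is commonly read from the behavior of the characteristic function $\phi(u)=\mathbb E[\exp(iuX)]$ at zero. Gonçalvès and Riedi (2005) built a non-parametric estimator on this principle, using the fact that the critical order

$$\lambda^+=\sup\{r>0:\mathbb E|X|^r<\infty\}$$

equals the regularity of $\operatorname{Re}\phi$ at the origin. In particular, $\lambda^+$ depends only on the values of $\phi$ in an arbitrarily small interval.

The critical order is a coarse summary. It does not separate lognormal from Weibull tails, and it does not give the probability of a rare event. We ask how far the principle extends: *which moments and which tail probabilities are determined by $\phi$ near zero?*

Write $\bar F(x)=F([x,\infty))$. Two laws *agree on the band $a$* if their characteristic functions coincide on $(-a,a)$. A *profile* is a nonincreasing, left-continuous function $w:\mathbb R\to(0,1]$ equal to $1$ on $(-\infty,0]$. Throughout, $\Omega=-\log w$ and $W=1/w$. The basic quantity is

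$$T_a(x)=\sup\{\bar G(x):\ G\text{ agrees on the band }a\text{ with a law }F\text{ such that }\bar F\le w\}.$$

To describe it we use the Poisson integral

$$P_yV(x)=\frac1\pi\int\frac{y\,V(t)}{(x-t)^2+y^2}\,dt\in[0,\infty].$$

Call a nondecreasing function $V:\mathbb R\to[0,\infty)$ *$a$-admissible* if

$$V\le P_yV+ay\qquad\text{for all }y>0.\tag{1}$$

The supremum of the $a$-admissible minorants of $\Omega$ is again $a$-admissible. We denote it by $\Omega_a$ and call $w_a=e^{-\Omega_a}\ge w$ the *envelope* of $w$. Our main result, theorem 7, gives an absolute constant $C$ such that

$$w_a(x)\ \le\ T_a(x)\ \le\ C\,w_{a-\varepsilon}(x-41/\varepsilon)\tag{2}$$

for every profile, every $x$ and all $0<\varepsilon\le a$. No smoothness or regular variation is assumed.

This leads to the *critical bandwidth*

$$a^*=\inf\{a>0:\ \text{for some }r\ge0,\ \ \Omega(x-r)\le\Omega_a(x)+r\ \text{ for all }x\},\tag{3}$$

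with $\inf\emptyset=\infty$. Put $I(V)=\int_1^\infty V(t)t^{-2}dt$. If $I(\Omega)=\infty$, then $\Omega_a=\Omega$ and $a^*=0$. In summary, the critical bandwidth has the following properties.

- Whether $\mathbb E\,W(|X|-r)$ is finite for some $r$ is decided by the band $a$ when $a>a^*$, and is not when $a<a^*$ (theorem 9).
- If $w$ is long-tailed, the same holds for the relation $\bar F\sim w$ (theorem 11). If also $I(\Omega)<\infty$, then
$$a^*=\limsup_{x\to\infty}\,\max(\mathcal H(x),0),\qquad \mathcal H(x)=\frac1\pi\int\frac{\Omega(x)-\Omega(t)}{1+(x-t)^2}\,dt.\tag{4}$$
The function $\mathcal H$ is a regularized Hilbert transform of the hazard rate.
- Every subexponential law has $a^*=0$. Its exact tail asymptotics are therefore determined by any neighborhood of the origin (corollary 13).

## 2 Background

This section recalls earlier work and the classical facts that we use. For a finite complex measure $\nu$ we write $\hat\nu(u)=\int e^{iux}d\nu(x)$ and $\bar\nu(x)=\nu([x,\infty))$. "Type" means exponential type. The letters $C,c$ denote positive absolute constants, while $K$ may depend on the laws, profile and bandwidths at hand.

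### 2.1 Characteristic Functions on an Interval

Power moments and regularly varying tails are related to the behavior of $\phi$ at zero in Pitman (1968) and Kawata (1972). Bingham (2007) discusses Tauberian theorems for the logarithm of the tail. Esseen (1945) bounds the absolute difference of two distribution functions from a band of frequencies, and Klebanov and Karlova (2016) bound tails in terms of $\phi$.

The laws that agree with a given one on a band are the subject of Krein's extension problem (see Krein and Langer, 2014). Its solution is exact, but is expressed through entire functions whose size is not explicit in terms of the tail. Mitkovski and Poltoratski (2015) study when the extension is unique. They also sharpen the oscillation theorem of Eremenko and Novikov (2004) for measures with a spectral gap. Our concern is the size of the tail when uniqueness fails.

Two of our techniques are borrowed. Extremal subharmonic functions were used by Koosis (1983) in the multiplier problem of Beurling and Malliavin. Building an entire function by concentrating a Riesz measure at well chosen points is standard under regularity conditions on that measure (Totik, 1994; Lyubarskii and Seip, 2002). The new step is that monotonicity of the weight replaces such conditions and yields absolute constants.

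### 2.2 Band-limited Functions

**Lemma 1** *Let $V\ge0$ be nondecreasing with $I(V)<\infty$. There is an entire function $\kappa$ of type at most $1$, with $0\le\kappa\le\kappa(0)=1$ on $\mathbb R$, such that for every $\beta>0$*
$$\kappa(\beta t)=O\big(t^{-2}e^{-V(|t|)}\big)\qquad\text{as }|t|\to\infty .$$

**Proof**
For any nondecreasing $V^*\ge0$ with $I(V^*)<\infty$, the construction of Paley and Wiener gives a product of factors $(\sin a_nt/a_nt)^2$ which has type at most $1$ and is $O(e^{-V^*(|t|)})$ (Koosis, 1988, Chapter IV). Apply it to
$$V^*(t)=2\log^+t+\sum_{n\ge1}V(nt)\mathbf 1\{t\ge r_n\},$$
where $r_n\ge n$ is so large that the $n$-th term contributes at most $2^{-n}$ to $I(V^*)$. ♢

The opposite case is covered by a theorem of Levinson and Beurling (Koosis, 1988, Chapter VII).

**Theorem 2** *Let $\nu$ be a finite complex measure with $\int_1^\infty x^{-2}\log|\nu|([x,\infty))\,dx=-\infty$. If $\hat\nu$ vanishes on an interval, then $\nu=0$.*

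We also need two forms of Parseval's identity.

**Lemma 3** *Let $\nu$ be a finite complex measure and let $q$ be entire of type less than $a$.*

*(i) If $q$ is bounded on $\mathbb R$ and $\hat\nu=0$ on $(-a,a)$, then $\int q\,d\nu=0$.*

*(ii) If $q\in L^1(\mathbb R)$, then $\left|\int q\,\bar\nu\,dt\right|\le\frac{1}{2\pi}\|q\|_1\int_{-a}^a|\hat\nu(u)/u|\,du$.*

**Proof**
An integrable function of type less than $a$ has its Fourier transform supported in $(-a,a)$. For (i), apply Parseval's identity to $q(t)(\sin\beta t/\beta t)^2$ and let $\beta\to0$.

For (ii), assume that the right side is finite. The function $\bar\nu(t)-\bar\nu(t+s)$ is integrable, with Fourier transform $\hat\nu(u)(1-e^{-ius})/(iu)$. Pair it with $q$ and let $s\to\infty$, using the Riemann–Lebesgue lemma. ♢

### 2.3 Classes of Heavy Tails

A profile, or a positive tail function, is *long-tailed* if $w(x)\to0$ and $w(x+1)/w(x)\to1$. A law $F$ with $\bar F>0$ is *subexponential* if $P[X_1^++X_2^+\ge x]\sim2\bar F(x)$ for independent $X_1,X_2$ with law $F$. For subexponential $F$ we use three facts (Foss, Korshunov and Zachary, 2013, Chapter 3).

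- (S1) $F$ is long-tailed. Any law whose tail is asymptotic to a positive multiple of $\bar F$ is subexponential.
- (S2) If two laws satisfy $\bar F_i/\bar F\to c_i\in[0,\infty)$, then $\overline{F_1*F_2}/\bar F\to c_1+c_2$.
- (S3) Kesten's bound holds: $\overline{F^{*n}}(x)\le K2^n\bar F(x)$ for all $n\ge1$ and $x\ge0$.

## 3 The Envelope of a Tail

We first relate admissible functions to band-limited ones, in both directions, and then prove (2).

### 3.1 Admissible Functions

**Lemma 4** *Let $k$ be entire of type at most $a$ and bounded on $\mathbb R$. If $|k|\le1/w$ on $\mathbb R$, then $|k|\le1/w_a$ on $\mathbb R$.*

**Proof**
Let $v=\log^+|k|$ on $\mathbb R$, and extend it by $U(x+iy)=P_{|y|}v(x)+a|y|$. The Phragmén–Lindelöf principle gives $\log^+|k|\le U$ on $\mathbb C$, with equality on $\mathbb R$. So $U$ has the sub-mean value property at real points, and is subharmonic.

Convolve $U$ in $x$ with a smooth, compactly supported probability density. Its $y$-derivative is then bounded and harmonic in the upper half-plane and continuous up to $\mathbb R$. The boundary values are nonnegative, because the function is subharmonic and even in $y$. Hence the derivative is nonnegative for all $y>0$. Removing the convolution gives $v\le P_yv+ay$.

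It follows that $V(t)=\sup_{s\le t}v(s)$ is an $a$-admissible minorant of $\Omega$. Thus $v\le V\le\Omega_a$. ♢

The envelope of a single step can be computed exactly. Put
$$\gamma(\theta)=\frac2\pi\int_0^\theta\sqrt{\frac{1-s}{s}}\,ds,\qquad 0\le\theta\le1,$$
so that $\gamma$ increases from $0$ to $1$.

**Lemma 5** *Let $\Omega=J\,\mathbf 1_{(x_0,\infty)}$ with $J>0$, let $a>0$, and put $d=2J/(\pi a)$. Then $\Omega_a(x_0+\theta d)=J\gamma(\theta)$ for $0\le\theta\le1$.*

**Proof**
Take $x_0=0$ and $v(t)=J\gamma(t/d)$, extended by constants outside $[0,d]$. For $z=x+iy$ with $y>0$,
$$a+\partial_yP_yv(x)=\operatorname{Re}\Big(a+\frac1\pi\int_0^d\frac{v'(s)}{s-z}\,ds\Big)=a\operatorname{Re}\sqrt{1-d/z}.$$
This is nonnegative, so $v$ is $a$-admissible. For $0<x<d$ it tends to $0$ with $y$, so that $P_yv(x)+ay=v(x)+o(y)$ there.

Let $V\le\Omega$ be $a$-admissible. Then $V(t+)\le P_yV(t)+ay$, and the right side tends to $(V(t-)+V(t+))/2$ as $y\to0$. Hence $V$ is continuous. Outside $(0,d)$ we have $V\le v$. If $V-v$ had a positive maximum $M$ at some $x\in(0,d)$, then
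$$M\le P_y(V-v)(x)+o(y)\le M\,P_y\mathbf 1_{(0,d)}(x)+o(y).$$
This is impossible, since $1-P_y\mathbf 1_{(0,d)}(x)$ is of exact order $y$. ♢

### 3.2 Band-limited Weights

The next result is the converse of lemma 4 and the main step of the paper.

**Theorem 6** *Let $V$ be $a$-admissible with $a\ge0$ and $I(V)<\infty$, and let $\varepsilon>0$. There is an entire function $\Psi$ of type at most $a+\varepsilon/2$ such that*
$$c\,e^{V(t-40/\varepsilon)}\le\Psi(t)\le e^{V(t)},\qquad t\in\mathbb R.\tag{5}$$

**Proof**
The function $V(\cdot/\varepsilon)$ is $(a/\varepsilon)$-admissible, so we may take $\varepsilon=1$. Put $U(x+iy)=P_{|y|}V(x)+a|y|$. Splitting the Poisson integral at $t=2|z|$, and using $V(R)\le R\int_R^\infty V(t)t^{-2}dt$, gives
$$U(z)\le a|y|+o(|z|).\tag{6}$$

In the upper half-plane $U_x\ge0$, since $V$ is nondecreasing. Also $U_y\ge0$, by (1) and the semigroup property of $P_y$. By Herglotz's theorem there is a measure $\mu\ge0$ with
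$$U_y(z)=\int\frac{y\,d\mu(s)}{|z-s|^2},\qquad U_x(z)=\frac1\pi\int\frac{y\,dV(s)}{|z-s|^2}.\tag{7}$$
A linear term in $U_y$ is excluded by (6).

*Step 1: a dichotomy.* Fix $t\in\mathbb R$. Put $A=(U_x+U_y)(t+i)$ and $D=[t-\frac14,t+\frac14]$. We claim that
$$\mu(D)\ge cA\qquad\text{or}\qquad dV(D)\ge cA.\tag{8}$$

The holomorphic function $g=U_y+iU_x$ takes its values in the closed first quadrant. So $g^2$ is constant or maps the upper half-plane into itself. The hyperbolic distance between $\zeta$ and $\zeta'$ is at least $|\log|\zeta/\zeta'||$. The Schwarz–Pick lemma therefore gives $|g(t+iy)|\ge\sqrt y\,|g(t+i)|$ for $0<y\le1$.

Let $\nu=\mu+dV/\pi$. Splitting the integrals (7) into $D$ and its complement, we obtain
$$\sqrt{y/2}\;A\le(U_x+U_y)(t+iy)\le\nu(D)/y+17yA.$$
The choice $y=10^{-4}$ proves (8).

*Step 2: placing the zeros.* Let
$$U_1(z)=\int_{-1/2}^{1/2}U(z+s)\,ds+\frac{|y|}2 .$$
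This function is continuous on $\mathbb C$, and on $\mathbb R$ it equals $V_1(t)=\int_{t-1/2}^{t+1/2}V$. By (7) its Riesz measure $\Delta U_1/2\pi$ is carried by $\mathbb R$, with the locally bounded density
$$m(s)=\mu\big([s-\tfrac12,s+\tfrac12]\big)+\frac1{2\pi}.$$

Cut $\mathbb R$ into consecutive intervals $J_n$ with $\int_{J_n}m=2$. Then $|J_n|\le4\pi$. Let $t_n$ be the barycenter of $m$ on $J_n$, and put
$$e_n(z)=2\log|z-t_n|-\int_{J_n}\log|z-s|\,m(s)\,ds.$$
Taylor's formula about $t_n$ gives
$$|e_n(z)|\le|J_n|^2/\operatorname{dist}(z,J_n)^2.\tag{9}$$
Hence $\sum e_n$ converges locally uniformly, apart from finitely many terms. The function $U_1+\sum e_n$ has Riesz measure $2\sum\delta_{t_n}$, so it equals $\log|f|^2$ for an entire function $f$. Since $|f(\bar z)|=|f(z)|$, we may take $f$ real on $\mathbb R$.

For $|y|\ge1$, (9) gives $|\sum e_n|\le C$. For $y>0$, (7) gives $\partial_y\log|f|^2=\sum2y/|z-t_n|^2>0$. Together with (6), these facts show that $f^2$ has type at most $a+\frac12$.

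*Step 3: lower bound.* For real $t$ outside the interior of $J_n$, Jensen's inequality gives $e_n(t)\ge0$. For $t\in J_n$ we have $e_n(t)\ge2\log(|t-t_n|/|J_n|)$. Therefore
$$\int_{J_n}f^2e^{-V_1}\,dt\ge|J_n|/12.\tag{10}$$

*Step 4: upper bound.* We show that
$$f(t)^2\le Ce^{V(t+1/2)},\qquad t\in\mathbb R.\tag{11}$$
With $A$ as in Step 1, put $B=1+A$, $\rho=1/(8B)$ and $d_n=\operatorname{dist}(t,J_n)$. By (7), $m\le CB$ on $[t-13,t+13]$. We divide the intervals into three groups.

- Those with $d_n\ge\frac18$ contribute at most $C$ to $\sum e_n(t)$, by (9).
- Those with $\rho\le d_n<\frac18$ satisfy $e_n(t)\le2\log\big((d_n+|J_n|)/d_n\big)$. These bounds telescope on each side of $t$, and their sum is at most $C\log(2B)$.
- Those with $d_n<\rho$ have length at least $c/B$, so there are at most $C$ of them. Each satisfies
$$e_n(t)\le2\log\Big(1+\frac{|J_n|}\rho\Big)+\int_{|s-t|<\rho}\log\frac\rho{|s-t|}\,m(s)\,ds\le2\log\Big(1+\frac{|J_n|}\rho\Big)+C.$$

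In all cases, then, $\sum e_n(t)\le C\log(2B)$. We remove the logarithm by means of (8).

Suppose that $dV(D)\ge cA$. Then
$$V(t+\tfrac12)-V_1(t)\ge\tfrac14\,dV(D)\ge cA/4 .$$
This exceeds $C\log(2B)$ up to an additive constant, and (11) follows.

Suppose instead that $\mu(D)\ge cA$. Then $m\ge cB$ on $D$. An interval with $d_n<\frac18$ has a fixed proportion of its length in $D$, so $|J_n|\le C/B$. The third group now contributes at most $C$. By (9), the second contributes at most $CB^{-1}\int_\rho^\infty s^{-2}ds\le C$. Since $V_1(t)\le V(t+\frac12)$, (11) follows again.

*Step 5: conclusion.* Put
$$\Psi(z)=c\int_{1/2}^{1/2+12\pi}f(z-s)^2\,ds.$$
For small $c$, (11) gives the upper bound in (5). An interval of length $12\pi$ contains whole intervals $J_n$ of total length at least $4\pi$. As $1+12\pi<40$, (10) gives the lower bound. ♢

### 3.3 The Heaviest Compatible Tail

We can now prove (2). In the upper bound the comparison measure need not be positive, which will matter in Section 5.2.

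**Theorem 7** *Let $w$ be a profile and $0<\varepsilon\le a$.*

*(i) Let $G$ be a law and $\sigma$ a finite complex measure with $\hat G=\hat\sigma$ on $(-a,a)$. Suppose that $|\sigma|([t,\infty))\le Mw(t)$ for all $t$. Then, for all $x$,*
$$\bar G(x)\le CM\,w_{a-\varepsilon}(x-41/\varepsilon),\tag{12}$$
*and*
$$\int\frac{dG(t)}{w_{a-\varepsilon}(t-40/\varepsilon)}\le C\int W\,d|\sigma|.\tag{13}$$
*If $I(\Omega)=\infty$, then $G=\sigma$.*

*(ii) For every $x$ there are laws $F$ and $G=w_a(x)\delta_x+G^0$ which agree on the band $a$ and satisfy*
$$G^0\ge0,\qquad\bar F\le w,\qquad\int W\,dF\le2,\qquad\int W\,dG^0\le2.$$

**Proof**
(i) Assume first that $I(\Omega)<\infty$. Let $V=\Omega_{a-\varepsilon}$, and take $\Psi$ from theorem 6 and $\kappa$ from lemma 1. Put
$$S(t)=\varepsilon\Big(\frac{\sin(\varepsilon t/8)}{\varepsilon t/8}\Big)^2,\qquad k_x(t)=\Psi(t)S(t-x).$$
Then $k_x\ge0$ has type at most $a-\varepsilon/4$, and $\int k_xw\le\int S=8\pi$.

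For small $\beta$, lemma 3(ii) applies to $q(t)=k_x(t)\kappa(\beta t)$ and gives $\int q\,\bar G=\int q\,\bar\sigma$. Let $\beta\to0$, using first Fatou's lemma and then dominated convergence. We obtain
$$\int k_x\bar G\,dt=\int k_x\bar\sigma\,dt\le8\pi M.\tag{14}$$
On $[x-1/\varepsilon,x]$ we have $\bar G\ge\bar G(x)$ and $k_x\ge c\varepsilon e^{V(x-41/\varepsilon)}$. This proves (12). Similarly, (13) follows from lemma 3(i) applied to $\Psi(t)\kappa(\beta t)$, together with Fatou's lemma and (5).

Now let $I(\Omega)=\infty$. For large $x$ put $J(x)=\min(\Omega(x),x)$, so that $J(x)\mathbf 1_{(x,\infty)}\le\Omega$. Apply (12) to this step with $\varepsilon=a/2$. By lemma 5 there is $K\ge1$ with
$$|G-\sigma|([Kx,\infty))\le Ke^{-J(x)}.$$
Moreover $I(J)=\infty$. Indeed, either $J=\Omega$ eventually, or there are arbitrarily large $x$ with $\Omega(x)\ge x$, and for these $\int_x^{2x}J(t)t^{-2}dt\ge\frac12$. Theorem 2 gives $G=\sigma$. Since $w_{a-\varepsilon}=w$, both inequalities follow.

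(ii) Let $\mathcal K$ be the set of real measures $\tau$ with $\int W\,d|\tau|\le1$. It is convex, and it is weak-$*$ compact because $W\ge1$ is lower semicontinuous. Let $\mathcal B$ be the space of real Schwartz functions whose Fourier transforms have compact support in $(-a,a)$. By lemma 4 and homogeneity,
$$w_a(x)k(x)\le\sup_t|k(t)|w(t)=\sup_{\tau\in\mathcal K}\int k\,d\tau,\qquad k\in\mathcal B.$$
The Hahn–Banach separation theorem gives $\tau\in\mathcal K$ with $\int k\,d\tau=w_a(x)k(x)$ for all $k\in\mathcal B$. In other words, $\hat\tau(u)=w_a(x)e^{iux}$ on $(-a,a)$.

With $p=1-\tau^+(\mathbb R)$, take $F=\tau^++p\delta_0$ and $G^0=\tau^-+p\delta_0$. The identity at $u=0$ shows that $G$ has mass one. Markov's inequality gives $\bar F(t)\le w(t)$ for $t>0$, and the two integral bounds follow from $\tau\in\mathcal K$. ♢

The upper bound survives when the characteristic functions agree only approximately, in the sense of Esseen's smoothing inequality.

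**Corollary 8** *Let $F,G$ be laws with $\int_{-a}^a|(\phi_F-\phi_G)(u)/u|\,du\le\eta$, where $\eta>0$. If $w\ge\max(\bar F,\eta)$, then (12) holds with $M=1$.*

**Proof**
Here $\Psi\le1/\eta$, so $\|k_x\|_1\le8\pi/\eta$. Lemma 3(ii) gives $\int k_x\bar G\le8\pi+4$, which replaces (14). ♢

## 4 The Critical Bandwidth

In this section we show that $a^*$ is a sharp threshold, and we compute it.

### 4.1 Generalized Moments

**Theorem 9** *Let $w$ be a profile and $a>0$.*

*(i) Let $a>a^*$, and let $F,G$ agree on the band $a$. If $\int W(t-r)\,dF<\infty$ for some $r\ge0$, then the same is true of $G$, possibly with another $r$. The statement also holds with $|t|$ in place of $t$.*

*(ii) If $a<a^*$, there are laws $F,G$ agreeing on the band $a$ such that $\int W(|t|)\,dF<\infty$, while $\int W(t-r)\,dG=\infty$ for every $r$.*

**Proof**
(i) Choose $\varepsilon$ with $a-\varepsilon>a^*$. Apply (13) to the profile $w(\cdot-r)$ and use (3). Reflecting both laws handles the left tail.

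(ii) Here $a^*>0$, so $I(\Omega)<\infty$. Fix $b\in(a,a^*)$. For each $n\ge1$ there is $x_n$ with $\Omega(x_n-n)>\Omega_b(x_n)+n$. Let $F_n,G_n$ be the laws of theorem 7(ii) for the band $b$ and the point $x_n$. The mixtures $F'=\sum2^{-n}F_n$ and $G'=\sum2^{-n}G_n$ agree on the band $b$, and
$$\int W\,dF'\le2,\qquad\int W(t-r)\,dG'\ge\sum_{n\ge r}2^{-n}e^n=\infty.$$

It remains to lighten the left tail. Take $\kappa$ from lemma 1 with $V=\Omega$, and put $q(t)=\int_{-\infty}^t\kappa(\beta s)\,ds$ with $\beta<b-a$. This function is positive, increasing, bounded and of type at most $\beta$. Also $q(t)W(|t|)$ is bounded for $t<0$. By lemma 3(i), the measures $q\,dF'$ and $q\,dG'$ have the same Fourier transform on $(-a,a)$. Normalizing them gives $F$ and $G$. ♢

We say that $\Omega$ has *bounded increments* if $\sup_x(\Omega(x+1)-\Omega(x))<\infty$. This holds for all long-tailed profiles. The shifts in theorem 9 can then be dropped, and the condition in (3) says simply that $\Omega-\Omega_a$ is bounded.

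### 4.2 Computing the Critical Bandwidth

**Proposition 10** *If $\Omega$ has bounded increments and $I(\Omega)<\infty$, then*
$$a^*=\inf_{h>0}\ \sup_x\ \frac{\Omega(x)-P_h\Omega(x)}h.\tag{15}$$
*If moreover $w$ is long-tailed, then (4) holds.*

**Proof**
Denote the right side of (15) by $b^*$. Letting $x\to-\infty$ shows that $b^*\ge0$. If $\Omega\le\Omega_a+K$, then $\Omega\le P_h\Omega+ah+K$ for all $h$. Hence $b^*\le a^*$.

Conversely, suppose that $\Omega\le P_h\Omega+bh$, and let $a>b$. Take a smooth probability density $\chi$ supported in $[0,1]$, and put $V(x)=\int\Omega(x-Rs)\chi(s)\,ds$. Then $\Omega-V$ is nonnegative and bounded, $V\le P_hV+bh$, and $\|V''\|_\infty=O(1/R)$. From
$$\frac{V(x)-P_yV(x)}y=\frac1\pi\int_0^\infty\frac{2V(x)-V(x+s)-V(x-s)}{s^2+y^2}\,ds$$
we obtain, for $0<y\le h$,
$$\Big|\frac{V-P_yV}y-\frac{V-P_hV}h\Big|\le\frac h2\,\|V''\|_\infty .$$
For large $R$, (1) therefore holds for $y\le h$, and by iteration for all $y$. So $V\le\Omega_a$ and $a^*\le a$. This proves (15).

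Now let $w$ be long-tailed. Let $\ell$ be the upper limit in (4), and note that $\mathcal H=\Omega-P_1\Omega$. For fixed $h$, dominated convergence shows that
$$\frac{\Omega(x)-P_h\Omega(x)}h-\mathcal H(x)=\frac1\pi\int\big(\Omega(x)-\Omega(x+s)\big)\Big(\frac1{s^2+h^2}-\frac1{s^2+1}\Big)ds$$
tends to $0$ as $x\to\infty$. Thus $a^*\ge\ell$.

If $\ell<\infty$ and $\eta>0$, then $\mathcal H\le\ell+\eta+K\mathbf 1_{[0,K]}$ for some $K$. Consequently
$$\Omega-P_n\Omega=\sum_{j=0}^{n-1}P_j\mathcal H\le n(\ell+\eta)+O(\log n)$$
uniformly in $x$, where $P_0$ is the identity. Thus $a^*\le\ell$. ♢

**Example: every bandwidth occurs.** Fix $\alpha>0$ and nonnegative numbers $\epsilon_n\to0$, and put $x_n=\exp(4^n)$. Consider the hazard rate
$$\Omega'(x)=\frac\alpha{1+x}+\sum_{n\ge1}\epsilon_n\mathbf 1_{[x_n-2^n,\,x_n]}(x),\qquad x>0.$$
This profile is long-tailed and $w(x)=x^{-\alpha+o(1)}$, so the critical order is $\alpha$. Integration by parts gives
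$$\mathcal H(x)=\frac1\pi\int\arctan\Big(\frac1{x-s}\Big)\,\Omega'(s)\,ds.$$
For $x_n/2\le x<x_{n+1}/2$, everything except the $n$-th indicator contributes $o(1)$. The contribution of that indicator is largest at $x=x_n$, where it equals $\epsilon_n(n\log2+O(1))/\pi$. Hence
$$a^*=\frac{\log2}\pi\,\limsup_{n\to\infty}n\epsilon_n,$$
which can be any element of $[0,\infty]$.

### 4.3 Exact Tail Asymptotics

For long tails, the constant factor in (12) disappears in the limit.

**Theorem 11** *Let $w$ be a long-tailed profile and $a>0$.*

*(i) Let $a>a^*$. Let $G$ be a law and $\sigma$ a finite complex measure with $\hat G=\hat\sigma$ on $(-a,a)$. If $|\sigma|([x,\infty))=O(w(x))$ and $\bar\sigma(x)/w(x)\to\ell$, then $\bar G(x)/w(x)\to\ell$.*

*(ii) If $a<a^*$, there are laws $F,G$ agreeing on the band $a$ such that $\bar F\sim w$, while $\limsup\bar G/w=\infty$ and $G$ is not long-tailed.*

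**Proof**
(i) If $I(\Omega)=\infty$, then $G=\sigma$. Otherwise choose $\varepsilon$ with $a-\varepsilon>a^*$. Then $\Omega-\Omega_{a-\varepsilon}$ is bounded. By (12), the ratio $r=\bar G/w$ is bounded. By (5), the product $\Psi w$ lies between two positive constants.

Let $p_x$ be the probability density proportional to $k_xw$. Given $\eta>0$, there is $R$ such that $p_x$ has mass at most $\eta$ outside $[x-R,x+R]$, for every $x$. By (14),
$$\int p_x\,r\,dt=\int p_x\,\frac{\bar\sigma}w\,dt\longrightarrow\ell\qquad\text{as }x\to\infty.$$

Since $\bar G$ is nonincreasing and $w$ is long-tailed, we have $r\ge(1-o(1))r(x)$ on $[x-2R,x]$ and $r\le(1+o(1))r(x)$ on $[x,x+2R]$. Integrating against $p_{x-R}$ and $p_{x+R}$ gives
$$(1-\eta)\limsup r\le\ell\le\liminf r+\eta\sup r.$$
Let $\eta\to0$.

(ii) The function $\Omega-\Omega_a$ is unbounded, so there are $x_n\uparrow\infty$ with $w_a(x_n)\ge4^nw(x_n)$. Take $F_n,G_n$ from theorem 7(ii) at these points. Let $H$ be the law with tail $\min(1,2w)$, and put
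$$F=\tfrac12H+\sum_{n\ge1}2^{-n-1}F_n,\qquad G=\tfrac12H+\sum_{n\ge1}2^{-n-1}G_n.$$
A positive measure which integrates $W$ has tail $o(w)$. Hence $\bar F\sim w$, and
$$\bar G(x)=(1+o(1))\,w(x)+\sum_{x_n\ge x}m_n,\qquad m_n=2^{-n-1}w_a(x_n).$$
Here $m_n\ge2^{n-1}w(x_n)$ and $\sum_{j>n}m_j\le m_n$. It follows that $\bar G(x_n)/w(x_n)\to\infty$ and $\limsup\bar G(x_n+1)/\bar G(x_n)\le\frac12$. ♢

## 5 Applications

We give consequences for extreme quantiles, for subexponential laws and for noisy observations.

### 5.1 Extreme Quantiles

How far can mass be moved into the tail without changing a band of the characteristic function? The answer needs no assumption on the laws.

**Corollary 12** *Let $F,G$ agree on the band $a$, and suppose that $F((x_0,\infty))\le p\le1/e$. Then*
$$\bar G\Big(x_0+\frac2{\pi a}\log\frac1p+\frac{83}a\sqrt{\log\frac1p}\,\Big)\le Cp.$$
*The constant $2/\pi$ is optimal. For every $\theta\in(0,1)$ there is such a pair in which $G$ has an atom of mass at least $p^{\gamma(\theta)}$ at $x_0+\frac{2\theta}{\pi a}\log\frac1p$.*

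**Proof**
Translate so that $x_0=0$, and put $J=\log(1/p)$. Combine lemma 5 with both parts of theorem 7, taking $\varepsilon=a/(2\sqrt J)$. ♢

### 5.2 Subexponential Laws

To a subexponential law $F$ we attach the profile $w$ equal to $\bar F$ on $(0,\infty)$.

**Corollary 13** *Every subexponential law $F$ has $a^*=0$. Consequently, if $G$ is a law with $\phi_G=\phi_F$ near zero, then $\bar G\sim\bar F$ and $G$ is subexponential.*

**Proof**
For $s,t\ge0$ we have $w(s)w(t)\le P[X_1^++X_2^+\ge s+t]\le Kw(s+t)$. Hence $\Omega(x)-\Omega(x-s)\le\Omega(s)+\log K$ for all $x$ and all $s\ge0$. If $I(\Omega)<\infty$, then
$$\sup_x\frac{\Omega(x)-P_h\Omega(x)}h\le\frac1\pi\int_0^\infty\frac{\Omega(s)+\log K}{s^2+h^2}\,ds\longrightarrow0\qquad\text{as }h\to\infty,$$
and (15) gives $a^*=0$. If $I(\Omega)=\infty$, then $a^*=0$ by (3). Now apply theorem 11(i) and (S1). ♢

When $I(\Omega)<\infty$, the second assertion can also be derived from lemma 1 and the closure properties in Embrechts, Goldie and Veraverbeke (1979). The example in Section 4.2, with theorem 11(ii), shows that it fails for long-tailed laws.

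Transforms in queueing and risk theory are often analytic functions of other transforms. In the Wiener–Lévy approach of Chover, Ney and Wainger (1973), one asks for a global identity and for analyticity on a whole spectrum. For probability laws we can localize both requirements.

**Theorem 14** *Let $F$ be subexponential with $\int_1^\infty x^{-2}|\log\bar F(x)|\,dx<\infty$. Let $\Phi(u,\zeta)$ be holomorphic near $(0,1)$. If a law $G$ satisfies $\phi_G(u)=\Phi(u,\phi_F(u))$ for real $u$ near zero, then*
$$\bar G(x)/\bar F(x)\longrightarrow\partial_\zeta\Phi(0,1).$$

**Proof**
Expand $\Phi(u,\zeta)=\sum c_{jk}(e^{iu}-1)^j(\zeta-1)^k$, where $\sum|c_{jk}|r^{j+k}<\infty$ for some $r>0$. Take $\kappa$ from lemma 1 with $V=\Omega$. Put $\chi(t)=\kappa(t)\sin(2t)/(\pi t)$ and $\chi_\beta(t)=\beta\chi(\beta t)$. Then $\hat\chi_\beta=1$ on $(-\beta,\beta)$, and $|\chi_\beta|$ has tail $o(w)$. Define
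$$\nu_1=(\delta_1-\delta_0)*\chi_\beta,\qquad\nu_2=(F-\delta_0)*\chi_\beta.$$
For any law $H$,
$$\|(H-\delta_0)*\chi_\beta\|\le\int\|\chi(\cdot-\beta s)-\chi\|_1\,dH(s)\longrightarrow0\qquad\text{as }\beta\to0.$$
Fix $\beta$ so that $\eta=\|\nu_1\|+\|\nu_2\|\le r/2$. The measure $\sigma=\sum c_{jk}\,\nu_1^{*j}*\nu_2^{*k}$ is then finite, and $\hat\sigma=\phi_G$ near zero.

The law $(|\nu_1|+|\nu_2|)/\eta$ is stochastically dominated by a subexponential law with tail $\min(1,Kw)$. By (S3), the tail of $|\nu_1^{*j}*\nu_2^{*k}|$ is at most $K'r^{j+k}w$, with $K'$ independent of $j,k$. So $|\sigma|$ has tail $O(w)$, and the limit of $\bar\sigma/w$ may be taken term by term.

Write $\ell(\nu)=\lim\bar\nu/w$. For linear combinations of laws for which this limit exists, (S2) gives
$$\ell(\nu*\nu')=\ell(\nu)\,\nu'(\mathbb R)+\nu(\mathbb R)\,\ell(\nu').$$
Thus $\ell(\nu_1)=0$ and $\ell(\nu_2)=1$. Both measures have mass zero, so all higher products have limit zero. Hence $\bar\sigma/w\to c_{01}=\partial_\zeta\Phi(0,1)$. Since $a^*=0$, theorem 11(i) completes the proof. ♢

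The integral condition holds for all regularly varying, lognormal and heavy Weibull tails.

### 5.3 Tails under Additive Noise

Suppose that only $X+Z$ is observed, where $Z$ is independent of $X$ and has a known law. This determines $\phi_X$ wherever $\phi_Z\ne0$, and so on some band. Conversely, two laws which agree on the band $a$ become indistinguishable when $\phi_Z(u)=(1-|u|/a)^+$.

For a long-tailed profile, theorem 11 therefore gives an exact criterion. The relation $P[X\ge x]\sim w(x)$ is identifiable under every noise law if and only if $a^*=0$. In particular, subexponential tail asymptotics are always identifiable, even when the law of $X$ is not.

## Discussion and Conclusions

Three results have been obtained.

- For every monotone tail bound, the heaviest tail compatible with a band of the characteristic function is given by the envelope $w_a$, within the margins in (2).
- Every profile has a critical bandwidth. It is the sharp threshold for finiteness of the associated moment, up to a shift. For long-tailed profiles it is also the threshold for exact tail asymptotics.
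- The tail of a subexponential law is determined asymptotically by any neighborhood of the origin. For some long-tailed profiles, even of the form $x^{-\alpha+o(1)}$, no bounded band decides whether $\bar F\sim w$.

Our lower bounds concern the worst law with a given profile, and a particular law may be better determined. We have not settled the boundary case $a=a^*>0$, nor exact asymptotics for profiles with $I(\Omega)<\infty$ that are not long-tailed.

## References

Bingham, N. H. "Tauberian theorems and large deviations." arXiv:0712.3410 (2007).

Chover, J., Ney, P., and Wainger, S. "Functions of probability measures." *Journal d'Analyse Mathématique*, 26:255–302 (1973).

Embrechts, P., Goldie, C. M., and Veraverbeke, N. "Subexponentiality and infinite divisibility." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 49:335–347 (1979).

Eremenko, A. and Novikov, D. "Oscillation of Fourier integrals with a spectral gap." *Journal de Mathématiques Pures et Appliquées*, 83:313–365 (2004).

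Esseen, C.-G. "Fourier analysis of distribution functions." *Acta Mathematica*, 77:1–125 (1945).

Foss, S., Korshunov, D., and Zachary, S. *An Introduction to Heavy-Tailed and Subexponential Distributions.* Springer, second edition (2013).

Gonçalvès, P. and Riedi, R. "Diverging moments and parameter estimation." *Journal of the American Statistical Association*, 100:1382–1393 (2005).

Kawata, T. *Fourier Analysis in Probability Theory.* Academic Press (1972).

Klebanov, L. B. and Karlova, A. "Distributional tail estimation through its characteristic function." arXiv:1607.03096 (2016).

Koosis, P. "La plus petite majorante surharmonique et son rapport avec l'existence des fonctions entières de type exponentiel jouant le rôle de multiplicateurs." *Annales de l'Institut Fourier*, 33:67–107 (1983).

Koosis, P. *The Logarithmic Integral I.* Cambridge University Press (1988).

Krein, M. G. and Langer, H. "Continuation of Hermitian positive definite functions and related questions." *Integral Equations and Operator Theory*, 78:1–69 (2014).

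Lyubarskii, Yu. and Seip, K. "Weighted Paley–Wiener spaces." *Journal of the American Mathematical Society*, 15:979–1006 (2002).

Mitkovski, M. and Poltoratski, A. "On the determinacy problem for measures." *Inventiones Mathematicae*, 202:1241–1267 (2015).

Pitman, E. J. G. "On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin." *Journal of the Australian Mathematical Society*, 8:423–443 (1968).

Totik, V. *Weighted Approximation with Varying Weight.* Lecture Notes in Mathematics 1569, Springer (1994).
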